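# UPPER AND LOWER CLASSES FOR LINEAR ARRAYS AND FIXED DESIGN REGRESSION ESTIMATORS UNDER FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

Hall (1991) proved a law of the iterated logarithm for a kernel regression estimator at a point, conditionally on a random design, for errors with finite variance. Under his hypotheses, and for wider classes of kernels and bandwidths, we give an integral test which decides whether the standardized estimator crosses a given nondecreasing boundary infinitely often. We also obtain a Darling–Erdős limit theorem for its running maximum. Both results rest on a Gaussian approximation for linear arrays whose columns satisfy two bounds on their variation. For the uniform kernel with nonincreasing bandwidth, and any deterministic design for which the number of points in the window diverges, we obtain a necessary and sufficient condition for the law of the iterated logarithm to hold for every error distribution with finite variance.

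*AMS subject classifications.* Primary 60F15, 60G50; secondary 60G70, 62G08.

*Key words and phrases.* Darling–Erdős theorem, fixed design, integral test, law of the iterated logarithm, strong approximation, triangular array.

## 1. Introduction.

Suppose that $Y_i=g(x_i)+e_i$ is observed at fixed points $x_i\in\mathbb R^d$, where the errors $e_i$ are independent and identically distributed with mean 0 and variance 1. Given a kernel $L$ and a bandwidth $h_n$, estimate $g(x)$ by

$$\hat g(x)=\sum_{i=1}^nY_iL\{(x-x_i)/h_n\}\Big/\sum_{i=1}^nL\{(x-x_i)/h_n\},$$

and put

$$U_n=\{\hat g(x)-E\hat g(x)\}/\{\operatorname{var}\hat g(x)\}^{1/2}.$$

Hall [14] considered spherically symmetric, compactly supported, piecewise smooth kernels, and monotone bandwidths for which $nh_n^d$ is increasing and comparable to a regularly varying sequence of index in $(0,1)$. He showed that, for almost every realization of a random design whose density is continuous and positive at $x$,

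$$\limsup_{n\to\infty}U_n/(2\log\log nh_n^d)^{1/2}=1\quad\text{almost surely.}\tag{1.1}$$

This law of the iterated logarithm (LIL) does not say whether $U_n$ crosses the boundary in (1.1), or any boundary asymptotic to it, infinitely often. We settle that question for every positive nondecreasing boundary $\phi_n$, without adding to Hall's hypotheses. There are infinitely many crossings if and only if

$$\sum_n n^{-1}\phi_n\exp\{-\phi_n^2/(2B_n^2)\}=\infty,\qquad\text{where } B_n^2=E\{e_1^2I(e_1^2\le nh_n^d)\}.$$

Under the same hypotheses we find the limit distribution of $\max_{n\le N}U_n/B_n$. The norming constants depend on the kernel through its jumps.

Before Hall's paper, Härdle [15] had proved an LIL for random univariate designs. Lai and Wei [16] and Stadtmüller [19] had proved LILs for arrays of weights, the former under moments of order greater than two. Later, Einmahl and Mason [11, 12] developed strong approximations for local empirical processes, which yield compact LILs for regression estimators with random design. Arcones [1] gave necessary and sufficient conditions for compact LILs for triangular arrays of empirical processes, and Dony and Einmahl [6] obtained pointwise rates uniformly in the bandwidth. We know of no earlier upper–lower class test or Darling–Erdős theorem for these estimators under finite variance alone. Under that assumption the test cannot be obtained by simply replacing the errors with standard normal ones, because its outcome depends on the error distribution.

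The closest precedents concern ordinary partial sums. There the test with truncated variances goes back to Feller [13], and was completed by Bai [2] and Einmahl [9]. Einmahl also found the finite variance form of the theorem of Darling and Erdős [4]. Tests for sums whose weights do not change with $n$ are given by Berkes, Hörmann and Weber [3].

We take two ideas from this literature. One is Feller's double truncation. The other is Einmahl's observation that an approximation need be accurate only when the sum is large; our Theorem 2(a) is modelled on its formulation by Dierickx and Einmahl ([5], Theorem 2.3). Coupling on a finite net is a method of Dudley and Philipp [7], and our comparisons with the Ornstein–Uhlenbeck process are standard in Gaussian extreme value theory [17]. What has to be overcome here is that every weight may change at every step, so that no partial sum process is available for embedding. We deal with this through the total variation of the columns of the array. The resulting approximation makes no reference to a kernel or to a design density.

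Section 2 states the results, Section 3 collects lemmas, and Sections 4–6 contain the proofs.

## 2. Main theorems.

Throughout, $C$ and $c$ are positive constants which may change from line to line, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from 0 and $\infty$. We ignore the finitely many $n$ for which a quantity is undefined.

Let $L$ be a Borel function with $\int L=1$ such that, for some $\kappa>d$ and all $u\in\mathbb R^d$,

$$|L(u)|+\{\text{total variation of }t\mapsto L(tu)\text{ on }[1,\infty)\}\le C(1+\|u\|)^{-\kappa}.\tag{2.1}$$

This covers Hall's kernels, products of compactly supported univariate kernels of bounded variation, and the normal density. Define

$$J=\Big(\int L^2\Big)^{-1}\int_{\|\theta\|=1}\sum_{r>0}r^d\{L((r+)\theta)-L((r-)\theta)\}^2\,d\theta,$$

where $d\theta$ is surface measure (counting measure if $d=1$). Thus $J=0$ for a continuous kernel, and $J=d$ for the uniform density on a ball centred at 0.

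The errors are independent copies of a variable $e$ with

$$Ee=0,\qquad Ee^2=1.\tag{2.2}$$

Put $\nu_n=nh_n^d$, and suppose that

$$h_n\downarrow0,\qquad \nu_n\uparrow\infty,\qquad h_n=O(1/\log n),\qquad\sum_{i\le n}h_i^d=O(\nu_n\log\log n).\tag{2.3}$$

Hall's bandwidths satisfy (2.3), by Karamata's theorem.

Let $\mu$ be a probability measure on $\mathbb R^d$ such that

$$\mu\text{ has a density }f\text{ near }x,\quad f\text{ is continuous at }x,\quad f(x)>0.\tag{2.4}$$

Write $L_n(y)=L\{(x-y)/h_n\}$ and $W_n(y)=(1+\|x-y\|/h_n)^{-\kappa}$. Let $\mathcal C_n$ consist of $L_n$, $W_n$ and the products $L_lL_n$ for $l\le n$. Our condition on the design is deterministic:

$$\max_{\chi\in\mathcal C_n}\ \max_{m\le n}\Big|\sum_{i\le m}\chi(x_i)-m\int\chi\,d\mu\Big|=O\{\nu_n(\log n)^{-4}\}.\tag{2.5}$$

Lemma 3.6 shows that (2.5) holds for almost every realization of an independent sample from $\mu$, which is Hall's setting. When $d=1$ it also holds for van der Corput's sequence, with $\mu$ uniform on $[0,1]$ and $0<x<1$. Indeed, Koksma's inequality then bounds the left side by $O(\log n)$, which suffices by Lemma 3.6.

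Finally, define

$$B_n^2=E\{e^2I(e^2\le\nu_n)\},\qquad \tau_n=\log n+J\log(1/h_n),$$

$$\alpha(T)=(2\log T)^{1/2},\qquad\beta(T)=2\log T+\tfrac12\log\log T-\tfrac12\log(4\pi).$$

**THEOREM 1.** *Assume (2.1)–(2.4). The following hold for every design satisfying (2.5), and in particular for almost every realization of an independent sample from $\mu$.*

(a) *Let $\phi_n$ be positive and nondecreasing. Then $P(U_n>B_n\phi_n\text{ i.o.})$ is 0 or 1 according as*

$$\sum_n n^{-1}\phi_n\exp(-\phi_n^2/2)$$

*converges or diverges. Likewise, $P(U_n>\phi_n\text{ i.o.})$ is 0 or 1 according as*

$$\sum_n n^{-1}\phi_n\exp\{-\phi_n^2/(2B_n^2)\}$$

*converges or diverges.*

(b) *For each real $z$, as $N\to\infty$,*

$$P\Big\{\alpha(\tau_N)\max_{n\le N}U_n/B_n-\beta(\tau_N)\le z\Big\}\to\exp\{-\exp(-z)\}.\tag{2.6}$$

*The same limit theorem holds with $U_n$ in place of $U_n/B_n$ if and only if*

$$E\{e^2I(|e|>t)\}=o(1/\log\log t)\quad\text{as }t\to\infty.\tag{2.7}$$

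Under these hypotheses we shall also see that

$$\operatorname{var}\hat g(x)\sim\Big(\int L^2\Big)\Big/\{f(x)\nu_n\},\qquad\log\log\nu_n\sim\log\log n.\tag{2.8}$$

Hence Hall's theorem is the case $\phi_n=(1\pm\varepsilon)(2\log\log n)^{1/2}$ of part (a). Applying (a) to both $e_i$ and $-e_i$ gives the next term:

$$\limsup_{n\to\infty}\frac{U_n^2/B_n^2-2\log\log n}{\log\log\log n}=3\quad\text{almost surely.}$$

The factor $B_n$ matters, although it tends to 1. With normal errors, $U_n>(2\log\log n)^{1/2}$ infinitely often. If instead $E\{e^2I(|e|>t)\}\asymp(\log\log t)^{-1/2}$, this happens only finitely often.

We now turn to arrays. Let $a_{ni}$, $n,i\ge1$, be real numbers, with finitely many nonzero in each row, and suppose that $\sigma_n^2=\sum_ia_{ni}^2\to\infty$. In this setting put

$$U_n=\sigma_n^{-1}\sum_ia_{ni}e_i,\qquad G_n=\sigma_n^{-1}\sum_ia_{ni}Z_i,\qquad\lambda_n=\log\log\sigma_n^2,$$

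where the $Z_i$ are independent standard normal variables. Define $B_n$ as before, using any sequence $\nu_n\asymp\sigma_n^2$.

For $t>0$, list the rows with $\sigma_n^2\le t$ as $n_1<\dots<n_m$, and put

$$V_i(t)=|a_{n_1i}|+\sum_{l=2}^m|a_{n_li}-a_{n_{l-1}i}|,$$

or $V_i(t)=0$ if there are no such rows. The two conditions are

$$\sup_{i,t}V_i(t)<\infty,\tag{2.9}$$

$$\sum_iV_i(t)^p=O(t\log\log t)\quad\text{as }t\to\infty,\text{ for some }1\le p<2.\tag{2.10}$$

**THEOREM 2.** *Assume (2.2), (2.9) and $\sigma_n\to\infty$. In (a)–(c) assume also (2.10).*

(a) *For each $q>0$, the $e_i$ and $Z_i$ can be constructed on one probability space so that, with probability 1, for every $\varepsilon>0$ and all sufficiently large $n$,*

$$|U_n-B_nG_n|\le\lambda_n^{-q}\qquad\text{or}\qquad|U_n|+|G_n|\le\varepsilon\lambda_n^{1/2}.\tag{2.11}$$

(b) *For every sequence $\phi_n$, monotone or not, with $\liminf\phi_n/\lambda_n^{1/2}>0$,*

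$$P(U_n>B_n\phi_n\text{ i.o.})=P(G_n>\phi_n\text{ i.o.})\in\{0,1\}.$$

(c) *Almost surely $\limsup U_n/(2\lambda_n)^{1/2}\le1$, with equality if $\sigma_{n+1}=O(\sigma_n)$.*

(d) *Suppose that (2.10) fails and that the nonzero $|a_{ni}|$ are bounded away from 0. Then for some symmetric error distribution satisfying (2.2), $\limsup U_n/\lambda_n^{1/2}=\infty$ almost surely.*

For example, take the uniform kernel, any nonincreasing bandwidths, and any design for which the number $N_n$ of points in the $n$th window tends to infinity. The weights $a_{ni}=I(i\le n,\ \|x-x_i\|\le h_n)$ satisfy $V_i(t)\le2$, and $N_{n+1}\le N_n+1$. Let $D(t)$ be the number of indices $i$ which at some time belong to a window containing at most $t$ points. By (c) and (d), the relation

$$\limsup_{n\to\infty}\{N_n/(2\log\log N_n)\}^{1/2}\{\hat g(x)-E\hat g(x)\}=1\quad\text{almost surely}$$

holds for every error distribution satisfying (2.2) if and only if $D(t)=O(t\log\log t)$.

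An explicit test requires information about the correlations $\rho_{mn}=EU_mU_n$. Let $\tau_n$ now be any sequence with

$$\tau_n\uparrow\infty,\qquad\log\tau_n\sim\lambda_n,\qquad0<\tau_{n+1}-\tau_n=O\{(\log\tau_n)^{-4}\}.\tag{2.12}$$

For $m<n$ write $\tau_{mn}=\tau_n-\tau_m$. Suppose that

$$2(1-\rho_{mn})/\tau_{mn}\to1\quad\text{as }m\to\infty\text{ and }\tau_{mn}\to0\text{ with }\tau_{mn}\ge(\log\tau_m)^{-4},\tag{2.13}$$

$$|\rho_{mn}|\le C\tau_{mn}^{-2},\qquad\limsup_{m\to\infty}\ \sup_{n:\,\tau_{mn}\ge\delta}|\rho_{mn}|<1\quad\text{for each }\delta>0.\tag{2.14}$$

**THEOREM 3.** *Assume (2.2), (2.9), (2.10) and (2.12)–(2.14), and let $\nu_n\asymp\sigma_n^2$ be nondecreasing. Then both tests in Theorem 1(a) hold with $\tau_{n+1}-\tau_n$ in place of $n^{-1}$, and (2.6) holds.*

## 3. Preparatory lemmas.

We write $\langle v,X\rangle=\sum_iv_iX_i$, and $A$ denotes an absolute constant.

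**LEMMA 3.1.** *Let $X_1,\dots,X_M$ be independent, with zero means and finite third moments. Let $v_0=0,v_1,\dots,v_N\in\mathbb R^M$ and $F_i\ge\sum_n|v_{ni}-v_{n-1,i}|$. Put*

$$\Omega^2=\sum_iF_i^2EX_i^2,\qquad\Lambda=\max_n\sum_iv_{ni}^2EX_i^2\le\Omega^2.$$

*Then for $t>A\Omega$,*

$$P\Big(\max_n|\langle v_n,X\rangle|\ge2t\Big)\le\exp\{-t^2/(3\Lambda)\}+At^{-3}\sum_iF_i^3E|X_i|^3.$$

PROOF. Einmahl and Li ([10], Theorem 4 of the arXiv version) prove that a sum $S$ of independent centred vectors $S_i$ in a separable Banach space satisfies

$$P(\|S\|\ge2E\|S\|+t)\le\exp\{-t^2/(3\Lambda)\}+At^{-3}\sum_iE\|S_i\|^3,$$

where $\Lambda$ is the supremum of $E\varphi(S)^2$ over linear functionals $\varphi$ of norm at most 1. Apply this to $S_i=(v_{ni}X_i)_n$, with the maximum norm. It remains to show that $E\|S\|\le C\Omega$ for an absolute constant $C$.

By symmetrization and Jensen's inequality, we may replace $X_i$ by $X_iZ_i$, with independent standard normal $Z_i$, at the cost of an absolute factor. Condition on $X$ and set

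$$\omega(n)=\sum_iX_i^2F_i\sum_{l\le n}|v_{li}-v_{l-1,i}|.$$

For $m<n$ we have $\sum_iX_i^2(v_{ni}-v_{mi})^2\le\omega(n)-\omega(m)$. The Sudakov–Fernique comparison with Brownian motion at the times $\omega(n)$ therefore bounds the conditional expected maximum by $2\omega(N)^{1/2}$. Finally, $E\omega(N)\le\Omega^2$. □

**LEMMA 3.2.** *Let $\xi_1,\dots,\xi_M$ be independent, with mean 0 and variance $s^2$. Let $\mathcal W$ be a set of $D$ vectors in $\mathbb R^M$ whose coordinates are bounded in absolute value by $b$. Let $\varepsilon>0$ and $y\ge D^{5/2}(b/\varepsilon)^3\sum_iE|\xi_i|^3$, with $y>0$. Then $\xi$ can be coupled with a standard normal vector $Z$ so that*

$$P\Big(\max_{w\in\mathcal W}|\langle w,\xi-sZ\rangle|>3\varepsilon\Big)\le Ay(1+|\log y|).$$

PROOF. We use Yurinskii's coupling ([18], Chapter 10, Theorem 10). If $S$ is a sum of independent centred vectors $S_i$ in Euclidean $\mathbb R^D$, and $y_0=D\varepsilon^{-3}\sum E\|S_i\|^3$, it provides a centred normal vector $T$ with the covariance of $S$ such that

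$$P(\|S-T\|>3\varepsilon)\le Ay_0(1+|\log y_0|/D).$$

Take $S_i=(w_i\xi_i)_{w\in\mathcal W}$. Then $y_0\le y$, and $y(1+|\log y|)$ is increasing in $y$. Since $T$ has the law of $(s\langle w,Z\rangle)_{w\in\mathcal W}$, we may generate $Z$ from its conditional law given that vector. □

The next lemma is Theorem 4.2.1 of [17].

**LEMMA 3.3.** *Let $X$ and $X'$ be centred normal vectors with unit variances and correlations $r_{ij}$ and $r'_{ij}$. Suppose that $\bar r_{ij}=\max(|r_{ij}|,|r'_{ij}|)<1$ for $i<j$. Then*

$$P(X_i\le y_i\text{ for all }i)-P(X_i'\le y_i\text{ for all }i)\le\frac1{2\pi}\sum_{i<j}\frac{(r_{ij}-r'_{ij})^+}{(1-\bar r_{ij}^2)^{1/2}}\exp\Big\{-\frac{y_i^2+y_j^2}{2(1+\bar r_{ij})}\Big\}.$$

Let $Q$ be the stationary Ornstein–Uhlenbeck process with covariance $\exp(-|t|/2)$, and put $H(y)=y\exp(-y^2/2)$.

**LEMMA 3.4.** (i) *For fixed $T>0$, $P(\sup_{[0,T]}Q>y)\asymp H(y)$ as $y\to\infty$.*

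(ii) *As $T\to\infty$, $P\{\alpha(T)\sup_{[0,T]}Q-\beta(T)\le z\}\to\exp\{-\exp(-z)\}$.*

(iii) *For fixed $C$, the probability that $|Q(t)-Q(s)|>1/\log T$ for some $s,t\in[0,CT]$ with $|t-s|\le C(\log T)^{-4}$ is $O(T^{-2})$.*

PROOF. Parts (i) and (ii) are cases of Theorems 12.2.9 and 12.3.5 of [17]. For (iii), represent $Q$ as a rescaled Brownian motion. By stationarity and the reflection principle, the oscillation on any one interval of length $2C(\log T)^{-4}$ exceeds $1/\log T$ with probability $O[\exp\{-c(\log T)^2\}]$. Only $O\{T(\log T)^4\}$ such intervals are needed. □

**LEMMA 3.5.** *Under (2.1), $J$ is finite, and as $b\downarrow1$,*

$$\int|L(bu)-L(u)|\,du=O(\log b),\qquad(\log b)^{-1}\int\{L(bu)-L(u)\}^2du\to J\int L^2.$$

PROOF. Let $m_\theta$ be the Stieltjes measure on $(0,\infty)$ of the right-continuous version of $r\mapsto L(r\theta)$. By (2.1), $|m_\theta|[r,\infty)\le C(1+r)^{-\kappa}$. Hence $\int(1+r^d)|m_\theta|(dr)\le C$, uniformly in $\theta$.

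For all but countably many $r$ we have $L(br\theta)-L(r\theta)=m_\theta(r,br]$. By Fubini's theorem,

$$\int_0^\infty|m_\theta|(r,br]\,r^{d-1}dr\le(\log b)\int r^d|m_\theta|(dr),$$

$$\int_0^\infty\{m_\theta(r,br]\}^2r^{d-1}dr=\iint d^{-1}\{\min(r,s)^d-b^{-d}\max(r,s)^d\}^+m_\theta(dr)\,m_\theta(ds).$$

The last integrand, divided by $\log b$, is at most $r^d$ and tends to $r^dI(r=s)$. Integrate over $\theta$ and use dominated convergence. □

**LEMMA 3.6.** *Under (2.3), $\log\nu_n\ge c\log n/\log\log n$ for large $n$, and $\log\log\nu_n\sim\log\log n$. If (2.1) and (2.4) also hold, then almost every realization of an independent sample from $\mu$ satisfies (2.5).*

PROOF. Put $M_n=\sum_{i\le n}h_i^d$. For large $n$,

$$\log M_n-\log M_{n-1}\ge h_n^d/M_n\ge c/(n\log\log n).$$

Sum this, and use $cM_n/\log\log n\le\nu_n\le Cn$, to obtain the first two assertions.

Each $\chi\in\mathcal C_n$ satisfies $|\chi|\le CW_n\le C$. Moreover $\int W_n\,d\mu=O(h_n^d)$, because $f$ is bounded on a ball about $x$ and $W_n=O(h_n^\kappa)$ outside it. By Bernstein's inequality, the left side of (2.5) exceeds $\nu_n(\log n)^{-4}$ with probability at most $2n(n+2)\exp\{-c\nu_n(\log n)^{-8}\}$. This is summable in $n$. □

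## 4. Proof of Theorem 2.

Steps (i)–(vi) prove part (a). Since $q$ is arbitrary, we may take $q\ge1$ and prove (2.11) with $O(\lambda_n^{-q})$ in place of $\lambda_n^{-q}$.

Put $\ell_j=\log(j+2)$. Two elementary facts will be used repeatedly. First, for real $s$ and $b>0$,

$$\sum_j\ell_j^s2^{-b|k-j|}\le C\ell_k^s.\tag{4.1}$$

Second, suppose that for each $j$ we have a family of standard normal variables whose size is bounded by a fixed power of $\ell_j$. By the Borel–Cantelli lemma, almost surely

$$\text{the largest absolute value in the }j\text{th family is at most }\{1+o(1)\}(2\ell_j)^{1/2}.\tag{4.2}$$

STEP (i). *Blocks of rows and groups of columns.* Let $T_j=\{n:2^{j-1}<\sigma_n^2\le2^j\}$. These sets are finite, and $\lambda_n=\ell_j+O(1)$ on $T_j$. For $n\in T_j$ put

$$v_n=2^{-j/2}(a_{ni})_i,\qquad F_{ji}=2^{-j/2}V_i(2^j).$$

Then $\frac12<\|v_n\|^2\le1$. The number $F_{ji}$ bounds the variation of $v_{ni}$ along $T_j$, starting from 0, and $\sum_iF_{ji}^2\le C\ell_j$ by (2.9) and (2.10).

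Let $V$ be the supremum in (2.9). Choose $\frac12<\gamma<1/p$ and put $\delta=\gamma-\frac12$. Columns which vanish identically may be ignored. Assign each other column $i$ to the group $I_k$, where $k$ is the least positive integer such that

$$V_i(2^j)\ge V2^{-\gamma(k-j)}\quad\text{for some }1\le j\le k.$$

By (2.10), and since $\gamma p<1$,

$$\#I_k\le C\sum_{j\le k}2^j\ell_j2^{\gamma p(k-j)}\le C2^k\ell_k.\tag{4.3}$$

Using the minimality of $k$ when $j<k$, and (2.9) when $j\ge k$, we obtain

$$F_{ji}\le C2^{-k/2-\delta|k-j|},\qquad i\in I_k.\tag{4.4}$$

Call $k$ *near* $j$ if $|k-j|\le\ell_j$. It follows from (4.1), (4.3) and (4.4) that

$$\sum_{k\text{ not near }j}\ \sum_{i\in I_k}F_{ji}^2\le C\ell_j2^{-\delta\ell_j},\tag{4.5}$$

which decreases faster than any power of $\ell_j$.

STEP (ii). *Splitting the errors.* Put

$$r=8q+15,\qquad c_k=\max(2,2^{k/2}\ell_k^{-r}),\qquad c_k'=(2^k\ell_k)^{1/2}.$$

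Let $t_k$ be either $c_k$ or $c'_k$. Since $t_{k+1}/t_k\to\sqrt2$, summing geometric series under the expectation gives

$$\sum_kt_kE\{|e|I(|e|>t_k)\}<\infty,\qquad\sum_kt_k^{-1}\big[1+E\{|e|^3I(|e|\le t_k)\}\big]<\infty.\tag{4.6}$$

Write $\theta_k$ and $\theta'_k$ for the terms of the second series when $t_k=c_k$ and $t_k=c'_k$, respectively.

For $i\in I_k$ let $e'_i=e_i$ if $|e_i|\le c_k$. Otherwise let $e'_i$ be an independent draw from the conditional law of $e$ given $|e|\le c_k$. Then $e_i'$ has that conditional law and is independent of $e_iI(|e_i|>c_k)$. The mean $m_k$ and variance $s_k^2$ of the conditional law satisfy

$$|m_k|\le2E\{|e|I(|e|>c_k)\}\le2/c_k,\qquad s_k^2=E\{e^2I(|e|\le c_k)\}+O(c_k^{-2}).\tag{4.7}$$

Define

$$\xi_i=e_i'-m_k,\qquad\eta_i=e_i-\xi_i,\qquad\zeta_i=2|e_i|I(|e_i|>c_k)+|m_k|.$$

Then $E\xi_i=E\eta_i=0$ and $|\eta_i|\le\zeta_i$. *The sequences $\xi$ and $\zeta$ are independent.* By (4.3),

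$$2^{-3k/2}\sum_{i\in I_k}E|\xi_i|^3\le C\ell_k^{1-r}\theta_k.\tag{4.8}$$

The same bound holds for standard normal variables in place of the $\xi_i$.

STEP (iii). *Reduction to a net.* For $n\in T_j$, let $\omega(n)$ be the sum over $i$ of $F_{ji}$ times the variation of $v_{li}$ along $\{l\in T_j:l\le n\}$. Then $\omega$ is nondecreasing and at most $C\ell_j$. Divide $T_j$ into cells on which $\lfloor\ell_j^{2q+2}\omega(n)\rfloor$ is constant. There are at most $C\ell_j^{2q+3}$ cells.

Let $v_n^*$ be the first vector of the cell containing $n$, with its coordinates in groups not near $j$ set to 0. On a given cell, let $F_i'\le F_{ji}$ be the variation of $v_{ni}-v_{ni}^*$, starting from 0. The groups near $j$ contribute to $\sum_i(F_i')^2$ at most the increment of $\omega$ over the cell. The other groups are covered by (4.5). Hence, for large $j$,

$$\|v_n-v_n^*\|^2\le\sum_i(F_i')^2\le2\ell_j^{-2q-2}.\tag{4.9}$$

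Let $X$ be either $\xi$ or a sequence of independent standard normal variables. Apply Lemma 3.1 on each cell with $t=\ell_j^{-q}$. By (4.4), (4.8) and (4.9), for large $j$,

$$P\Big(\max_{n\in T_j}|\langle v_n-v_n^*,X\rangle|\ge2\ell_j^{-q}\Big)\le C\ell_j^{2q+3}\Big\{\exp(-c\ell_j^2)+\ell_j^{3q}\sum_k2^{-3\delta|k-j|}\ell_k^{1-r}\theta_k\Big\}.$$

This is summable in $j$, by (4.1) and (4.6), because $r\ge5q+4$. Thus

$$\max_{n\in T_j}|\langle v_n-v_n^*,X\rangle|=O(\ell_j^{-q})\quad\text{almost surely.}\tag{4.10}$$

STEP (iv). *The coupling.* Let $\mathcal W_k$ consist of the restrictions to $I_k$ of all $v_n^*$ with $n\in T_j$ and $k$ near $j$. It has at most $C\ell_k^{2q+4}$ members, and their coordinates are bounded by $C2^{-k/2}$.

Apply Lemma 3.2 to $(\xi_i)_{i\in I_k}$ with $\varepsilon=\ell_k^{-q-1}$. By (4.8) we may take

$$y=y_k=C\ell_k^{8q+14-r}\theta_k+k^{-2}=C\theta_k/\ell_k+k^{-2}.$$

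Then $|\log y_k|\le C\ell_k$, so $\sum y_k(1+|\log y_k|)<\infty$.

Construct $(Z_i)_{i\in I_k}$ from $(\xi_i)_{i\in I_k}$, using a fresh independent randomization for each $k$. The $Z_i$ are then independent standard normal variables, and *$Z$ is independent of $\zeta$*. Put $\tilde Z_i=s_kZ_i$ for $i\in I_k$. By the Borel–Cantelli lemma, and summation over the $O(\ell_j)$ groups near $j$,

$$\max_{n\in T_j}|\langle v_n^*,\xi-\tilde Z\rangle|=O(\ell_j^{-q})\quad\text{almost surely.}\tag{4.11}$$

To match the variances, put

$$\Delta_j=E\{e^2I(2^{j-2\ell_j}<e^2\le2^{j+2\ell_j})\}+2^{-j/2}.$$

Then $\Delta_j\to0$. Also $\sum\Delta_j/\ell_j<\infty$, because the sum of $1/\ell_j$ over $\{j:|j-y|\le2\ell_j\}$ is bounded in $y$.

For large $j$, the interval in the definition of $\Delta_j$ contains $c_k^2$ for every $k$ near $j$, and $\nu_n$ for every $n\in T_j$. For these $k$ and $n$, (4.7) gives $|s_k-B_n|\le C\Delta_j$. Hence (4.2) shows that, almost surely and uniformly on $T_j$,

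$$\langle v_n^*,\tilde Z-B_nZ\rangle=\langle v_n^*,\tilde Z-s_jZ\rangle+(s_j-B_n)\langle v_n^*,Z\rangle=O(\Delta_j\ell_j^{1/2}).$$

Now $U_n-B_nG_n=\langle v_n,\xi+\eta-B_nZ\rangle/\|v_n\|$. Combining the last display with (4.10) and (4.11), we find that almost surely

$$\max_{n\in T_j}|U_n-B_nG_n|=O(\ell_j^{-q}+\Delta_j\ell_j^{1/2}+R_j),\qquad R_j=\max_{n\in T_j}|\langle v_n,\eta\rangle|.\tag{4.12}$$

STEP (v). *A bound valid on every block.* We claim that

$$R_j=o(\ell_j^{1/2})\quad\text{almost surely.}\tag{4.13}$$

For $i\in I_k$ put $\eta_i'=\eta_iI(|e_i|\le c_k')$ and $\varepsilon_k^2=E\zeta_i^2$, so that $\varepsilon_k\to0$. By (4.3) and (4.6),

$$\sum_iP(\eta_i\ne\eta_i')\le C\sum_k(c_k')^2P(|e|>c_k')<\infty.$$

Since $F_{ji}\le V2^{-j/2}$, we may therefore replace $\eta$ by $\eta'$.

As $E\eta_i=0$, the Cauchy–Schwarz inequality gives $|E\eta_i'|\le\varepsilon_k/c_k'$. Consequently

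$$\sum_iF_{ji}|E\eta_i'|\le C\sum_k\varepsilon_k\ell_k^{1/2}2^{-\delta|k-j|}=o(\ell_j^{1/2}).$$

Fix $\varepsilon>0$ and apply Lemma 3.1 on $T_j$, with $X_i=\eta_i'-E\eta_i'$ and $t=\varepsilon\ell_j^{1/2}$. Separating the groups near $j$ from the others, and using (4.5), shows that $\Omega^2=o(\ell_j)$ and $\Lambda=o(1)$. Also $E|X_i|^3\le Cc_k'\theta_k'$. For large $j$ the resulting probability bound is at most

$$j^{-2}+C\varepsilon^{-3}\ell_j^{-3/2}\sum_k\ell_k^{3/2}\theta_k'2^{-3\delta|k-j|}.$$

This is summable by (4.1) and (4.6), which proves (4.13). In view of (4.12),

$$U_n-B_nG_n=o(\lambda_n^{1/2})\quad\text{almost surely.}\tag{4.14}$$

STEP (vi). *Exceptional blocks.* We have $R_j\le R_j^*=\sum_iF_{ji}\zeta_i$, and

$$ER_j^*\le C\sum_k\ell_k^{r+1}2^{-\delta|k-j|}c_kE\{|e|I(|e|>c_k)\}.$$

Thus $\sum_j\ell_j^{-r-1}ER_j^*<\infty$. Let $\mathcal E_j$ be the event $\{R_j^*+\Delta_j\ell_j^{1/2}>\ell_j^{-q}\}$. Markov's inequality gives

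$$\sum_j\ell_j^{-r-q-1}P(\mathcal E_j)<\infty.$$

For each $\varepsilon>0$, the event $\mathcal E_j$ is independent of

$$\mathcal F_j=\Big\{\max_{n\in T_j}|\langle v_n^*,Z\rangle|>\varepsilon\ell_j^{1/2}\Big\},$$

and $P(\mathcal F_j)\le C\ell_j^{2q+3}j^{-\varepsilon^2/2}=O(\ell_j^{-r-q-1})$. So almost surely only finitely many of the events $\mathcal E_j\cap\mathcal F_j$ occur.

Take $j$ large and $n\in T_j$. If $\mathcal E_j$ fails, then $U_n-B_nG_n=O(\ell_j^{-q})$ by (4.12). If $\mathcal E_j$ occurs, then $\mathcal F_j$ fails. In that case $|G_n|\le2\varepsilon\ell_j^{1/2}$ by (4.10), and $|U_n|\le3\varepsilon\ell_j^{1/2}$ by (4.14). Letting $\varepsilon$ run through a null sequence proves (a).

STEP (vii). *Proof of (c).* Put $G_n^*=\langle v_n^*,Z\rangle/\|v_n^*\|$. By (4.2), (4.9) and (4.10),

$$E(G_n-G_n^*)^2=O(\lambda_n^{-2q}),\qquad G_n-G_n^*=O(\lambda_n^{-q})\quad\text{almost surely.}\tag{4.15}$$

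The upper bound, for both $|G_n|$ and $|U_n|$, follows from (4.2), (4.14) and (4.15).

If $\sigma_{n+1}=O(\sigma_n)$, the indices of the nonempty blocks have bounded gaps. Given $0<\varepsilon<1$, choose $n_k\in T_{j_k}$ with $j_k=k^{1+\varepsilon}+O(1)$. For large $k$ the vectors $v_{n_k}^*$ have disjoint supports, so the $G_{n_k}^*$ are independent. Hence almost surely $G_{n_k}^*>\{2(1-\varepsilon)\log k\}^{1/2}$ infinitely often. Since $\lambda_{n_k}\sim(1+\varepsilon)\log k$ and $B_n\to1$, the lower bound follows from (4.14) and (4.15).

STEP (viii). *Proof of (b).* Use the construction with $q=2$. By the upper bound just proved, we may replace $\phi_n$ by $\min(\phi_n,2\lambda_n^{1/2})$.

Let $T_k'$ be the union of the $T_j$ with $k\log^2k\le j<(k+1)\log^2(k+1)$, and disregard those $k$ for which it is empty. Put

$$y=y_k=(\log k)^{1/2},\qquad M_k=\max_{n\in T_k'}(G_n^*-\phi_n).$$

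On $T_k'$ we have $\lambda_n\sim y^2$. Hence, for some $\varepsilon>0$ and all large $k$, $\varepsilon y\le\phi_n\le3y$ on $T_k'$.

By (a) and (4.15), up to null sets, each of the two events in (b) contains $\{M_k>1/y_k\text{ i.o.}\}$ and is contained in $\{M_k>-1/y_k\text{ i.o.}\}$. For large $k$ the variables $M_k,M_{k+2},M_{k+4},\dots$ depend on disjoint groups, and so are independent. By the two Borel–Cantelli lemmas it is enough to show that, for large $k$,

$$P(M_k>-1/y)\le CP(M_k>1/y).\tag{4.16}$$

Let $\Phi$ be the standard normal distribution function, and put $\Psi(t)=\Phi^{-1}\{P(M_k\le t)\}$. Ehrhard's inequality [8] says that $\Phi^{-1}$ of standard Gaussian measure is concave under Minkowski combinations of convex sets. Since $M_k$ is a convex function of finitely many $Z_i$, the function $\Psi$ is concave.

The number of distinct $G_n^*$ with $n\in T_k'$ is bounded by a power of $\log k$. Thus $P(M_k>-\varepsilon y/2)\to0$, and $\Psi(-\varepsilon y/2)\ge0$ for large $k$. Considering a single $n$ shows that $\Psi(1/y)\le4y$. By concavity, the slope of $\Psi$ on $[-1/y,1/y]$ is bounded uniformly in $k$. Therefore

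$$0\le\Psi(-1/y)\le\Psi(1/y)\le\min\{4y,\ \Psi(-1/y)+C/y\}.$$

The normal hazard rate at $t\ge0$ is at most $t+1$, so (4.16) follows.

STEP (ix). *Proof of (d).* Let $D(t)$ be the number of $i$ with $V_i(t)>0$. By (2.9), $\sum_iV_i(t)\le CD(t)$. Since (2.10) fails, there are $t_k\uparrow\infty$, with $t_1\ge16$, such that $D(t_k)\ge8^kt_k\log\log t_k$.

Put $y_k=(2^kt_k\log\log t_k)^{1/2}$. Give each of $\pm y_k$ probability $2^{-k-1}y_k^{-2}$, and place the remaining mass at 0. This distribution satisfies (2.2), and $D(t_k)P(|e|=y_k)\ge2^k$.

With probability tending to 1, therefore, there are $i$ and $n$ with $|e_i|=y_k$, $a_{ni}\ne0$ and $\sigma_n^2\le t_k$. Condition on all the $|e_l|$ and choose such a pair. By symmetry, with conditional probability at least $\frac14$, both $a_{ni}e_i\ge cy_k$ and $\sum_{l\ne i}a_{nl}e_l\ge0$. On that event,

$$U_n/\{\log\log\max(\sigma_n^2,16)\}^{1/2}\ge c2^{k/2}.$$

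It follows that $P(\limsup U_n/\lambda_n^{1/2}=\infty)\ge\frac14$. This is a tail event, since $a_{ni}/\sigma_n\to0$ for each $i$. Its probability is therefore 1. □

## 5. Proof of Theorem 3.

Use the construction of Section 4 with $q=3$, so that (2.11) holds with the bound $\lambda_n^{-2}$.

STEP (i). *Reduction to a grid.* Let $n^+$ be the first index with $\tau_{n^+}\ge\tau_n+(\log\tau_n)^{-4}$. Starting from a large $n_0$, let $\Gamma=\{n_0,n_0^+,n_0^{++},\dots\}$. By (2.12), the spacing of this grid near $\tau$ is of exact order $(\log\tau)^{-4}$.

Suppose that $m\in\Gamma$ and $m\le n<m^+$. Condition (2.13) applies to both $(m,n^+)$ and $(n,n^+)$. The triangle inequality and (4.15) then give $E(G_n^*-G_m^*)^2=O(\lambda_n^{-4})$.

Since $\nu_n$ is nondecreasing, $n\in T_j$ implies $\sigma_m^2\le C2^j$. So there are only $O(j^2)$ distinct pairs $(G_m^*,G_n^*)$ with $n\in T_j$. The normal tail bound, the Borel–Cantelli lemma and (4.15) now show that almost surely

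$$G_n-G_m=O(\lambda_n^{-3/2})=o(1/\log\tau_n),\qquad m\in\Gamma,\quad m\le n<m^+.\tag{5.1}$$

Given $0<\varepsilon<1$, condition (2.13) also supplies $0<\delta\le\frac12$ such that

$$\exp\{-(1+\varepsilon)\tau_{mn}/2\}\le\rho_{mn}\le\exp\{-(1-\varepsilon)\tau_{mn}/2\}\tag{5.2}$$

for all large $m<n$ in $\Gamma$ with $\tau_{mn}\le\delta$.

STEP (ii). *The integral test.* Take $\varepsilon=\frac12$ in (5.2). By (2.14), some $\rho\in(0,1)$ bounds $|\rho_{mn}|$ whenever $m$ is large and $\tau_{mn}\ge\delta$. Fix $\theta$ with $1+\rho<\theta<2$.

Let $b_n$ be either identically 1 or equal to $B_n$, so that $b_n\uparrow1$. Put $\psi_n=\phi_n/b_n$. Both tests assert that $P(U_n/B_n>\psi_n\text{ i.o.})$ is 0 or 1 according as

$$\sum_n(\tau_{n+1}-\tau_n)H(\psi_n)\tag{5.3}$$

converges or diverges.

We may assume that for large $n$,

$$(\theta\log\tau_n)^{1/2}\le\phi_n\le2(\log\tau_n)^{1/2}.\tag{5.4}$$

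Indeed, suppose that the first inequality fails at infinitely many $N$. Choose a large $n_1$ with $\theta'=\theta/b_{n_1}^2<2$. At such $N$, the partial sum of (5.3) is at least $c(\tau_N-\tau_{n_1})\tau_N^{-\theta'/2}$. The same is true for the larger boundary $\max\{\phi_n,(\theta\log\tau_n)^{1/2}\}$. Both series diverge, and so it suffices to treat the larger boundary. Next, replacing $\phi_n$ by $\min\{\phi_n,2(\log\tau_n)^{1/2}\}$ does not affect the convergence of (5.3). By Theorem 2(c), it does not affect the probability either.

Let $n(k)$ be the first index with $\tau_n\ge k$, and put

$$y_k^-=\phi_{n(k)}/b_{n(k+1)},\qquad y_k^+=\phi_{n(k+1)}/b_{n(k)}.$$

Then $y_k^-\le\psi_n\le y_k^+$ when $k\le\tau_n<k+1$. Since $yH'(y)$ is bounded,

$$|H(y_k^-)-H(y_{k-1}^+)|\le C\log\{b_{n(k+1)}/b_{n(k-1)}\},$$

and the right side is summable. As $H$ decreases on $[1,\infty)$, the three series (5.3), $\sum H(y_k^-)$ and $\sum H(y_k^+)$ converge or diverge together. By (5.4), changing $y_k^\pm$ by $O(1/\log k)$ changes $H(y_k^\pm)$ by a factor tending to 1.

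PART (a). *Convergence.* Suppose that $U_n/B_n>\psi_n$, where $k\le\tau_n<k+1$ and $k$ is large. By (2.11) and (5.1), $G_m>y_k^--1/\log k$ for some $m\in\Gamma$ with $|\tau_m-k|\le1$.

Cover $[k-1,k+1]$ by a bounded number of intervals of length $\delta$. On each, (5.2) shows that the variables $Q(3\tau_m/2)$ have correlations no larger than those of the $G_m$. By Lemmas 3.3 and 3.4(i), the probability that such an $m$ exists is at most $CH(y_k^-)$. The Borel–Cantelli lemma finishes this case.

PART (b). *Divergence.* Put $z_k=y_k^++1/\log k$ and $\Gamma_k=\{n\in\Gamma:k\le\tau_n\le k+\delta\}$. For $n\in\Gamma_k$ let $G_n'=Q_k\{(\tau_n-k)/2\}$, where the $Q_k$ are independent copies of $Q$. By Lemma 3.4(i) and (iii),

$$P\Big(\max_{\Gamma_k}G_n'>z_k\Big)\ge cH(y_k^+)-Ck^{-2}.$$

These events are independent, so almost surely infinitely many of them occur.

Apply Lemma 3.3 to $G$ and $G'$ on $\Gamma_K\cup\dots\cup\Gamma_{K'}$, and let $K'\to\infty$. Pairs in the same $\Gamma_k$ contribute nothing, by (5.2). For the other pairs use (2.14), the bound $\#\Gamma_k\le C(\log k)^4$, and $z_k^2\ge\theta\log k$. This gives

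$$P\Big(\max_{\Gamma_k}G_n\le z_k\text{ for all }k\ge K\Big)\le C\sum_{K\le k<k'}\frac{(\log k')^8}{(k'-k)^2}\,k^{-\theta/(1+\rho)}.$$

The right side tends to 0 as $K\to\infty$, while the left side is nondecreasing in $K$. Hence almost surely $\max_{\Gamma_k}G_n>z_k$ infinitely often. By (2.11), $U_n/B_n>\psi_n$ infinitely often.

STEP (iii). *The limit distribution.* Put

$$T=\tau_N,\qquad y=\{\beta(T)+z\}/\alpha(T),\qquad\Gamma(T)=\{n\in\Gamma:T^{1/2}\le\tau_n\le T\}.$$

Then $y^2\sim2\log T$. By Theorem 2(c), almost surely the values of $U_n/B_n$ and $G_n$ with $\tau_n\le2T^{1/2}$ are at most $\{1+o(1)\}(\log T)^{1/2}$. For $T^{1/2}\le\tau_n\le T$ we have $\lambda_n\asymp\log T$. Thus (2.11) and (5.1) show that, up to $o(1)$, the probability in (2.6) lies between the two numbers

$$P\Big(\max_{\Gamma(T)}G_n\le y'\Big),\qquad y'=y\pm1/\log T.$$

Fix $0<\varepsilon<1$, with $\delta$ as in (5.2). Two applications of Lemma 3.3 give

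$$P\Big[\max_{\Gamma(T)}Q\{(1+\varepsilon)\tau_n\}\le y'\Big]-o(1)\le P\Big(\max_{\Gamma(T)}G_n\le y'\Big)\le P\Big[\max_{\Gamma(T)}Q\{(1-\varepsilon)\tau_n\}\le y'\Big]+o(1).$$

To check the error terms, note that pairs with $\tau_{mn}\le\delta$ contribute nothing, by (5.2). For the remaining pairs, all the correlations involved are $O(\tau_{mn}^{-2})$ and are bounded in absolute value by some $\rho'<1$. Their total contribution is at most

$$CT(\log T)^8\exp\{-(y')^2/(1+\rho')\},$$

which tends to 0.

If $T'\sim bT$ with $b>0$, then $\alpha(T')\{y+O(1/\log T)\}-\beta(T')\to z-\log b$. By stationarity and Lemma 3.4(ii) and (iii), the two outer probabilities above therefore tend to $\exp\{-(1\pm\varepsilon)\exp(-z)\}$. Letting $\varepsilon\downarrow0$ proves (2.6). □

## 6. Proof of Theorem 1.

The assertion about random designs follows from Lemma 3.6. Fix a design satisfying (2.5). We verify the hypotheses of Theorem 3 for $a_{ni}=L_n(x_i)I(i\le n)$.

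STEP (i). *Variances.* Outside a fixed ball about $x$ we have $L_n=O(h_n^\kappa)$. Inside a sufficiently small one we may rescale and use dominated convergence. This gives

$$\int L_n\,d\mu\sim f(x)h_n^d,\qquad P_n:=\int L_n^2\,d\mu\sim f(x)h_n^d\int L^2.$$

By (2.5), $\sum_ia_{ni}\sim f(x)\nu_n$ and

$$\sigma_n^2=nP_n+O\{\nu_n(\log n)^{-4}\}\sim f(x)\nu_n\int L^2.\tag{6.1}$$

In particular the denominator of $\hat g(x)$ is eventually positive, so the two definitions of $U_n$ agree. Together with Lemma 3.6, these relations prove (2.8) and show that $\lambda_n\sim\log\log n$.

STEP (ii). *Variation of the columns.* Since $h_n$ is nonincreasing, (2.1) bounds the variation of the whole $i$th column by $CW_i(x_i)$. This proves (2.9).

For $n<i\le2n$, monotonicity of $h_n$ and $\nu_n$ gives $h_i\le2^{1/d}h_{2n}$, and so $W_i\le CW_{2n}$. By (2.5) and the bound $\int W_n\,d\mu=O(h_n^d)$,

$$\sum_{n<i\le2n}W_i(x_i)\le C\nu_{2n}\le C\sum_{n<i\le2n}h_i^d.$$

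Summing over dyadic $n$ and using (2.3), we obtain

$$\sum_{i\le N}W_i(x_i)=O(\nu_N\log\log N).$$

Let $N$ be the last row with $\sigma_N^2\le t$. Then $V_i(t)=0$ for $i>N$, and $\nu_N=O(t)$. In view of (2.8), condition (2.10) holds with $p=1$.

STEP (iii). *Correlations.* For $m<n$ put $t=\log(n/m)$ and $s=\log(h_m/h_n)$. Then $0\le s\le t/d$, and so

$$t\le\tau_{mn}=t+Js\le(1+J/d)t.$$

Hence $\tau_{n+1}-\tau_n\asymp n^{-1}$ and $\tau_n\asymp\log n$, which gives (2.12).

By the Cauchy–Schwarz inequality, (2.5) and (6.1),

$$\rho_{mn}^2\le\sigma_n^{-2}\sum_{i\le m}a_{ni}^2=m/n+O\{(\log n)^{-4}\}.$$

Thus $|\rho_{mn}|\le\exp(-t/2)+C(\log n)^{-2}$. Since $t\le\log n$, this proves (2.14).

For (2.13), let $m\to\infty$ and $t\to0$ with $t\ge c(\log\log m)^{-4}$. By (2.3), both $(\log m)^{-4}$ and $h_m^{2\kappa-d}$ are $o(t)$. Outside any fixed ball about $x$, the integrals of $L_m^2$ and $L_n^2$ are $O(h_m^{2\kappa})=o(h_m^dt)$, with respect to either $\mu$ or Lebesgue measure. Inside the ball, $f$ is as close to $f(x)$ as we please if the radius is small. Lemma 3.5, with $b=h_m/h_n$, therefore yields

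$$\int(L_n-L_m)^2d\mu=P_n\{Js+o(t)\},\qquad P_n-P_m=O(h_m^dt).$$

Using (2.5) again, we obtain

$$\sum_i(a_{ni}-a_{mi})^2=(n-m)P_n+m\int(L_n-L_m)^2d\mu+o(\nu_nt)=\sigma_n^2\{t+Js+o(t)\}.$$

Also $\sigma_n^2-\sigma_m^2=O(\nu_nt)$, whence $(\sigma_n-\sigma_m)^2=O(\nu_nt^2)$. Condition (2.13) now follows from the identity

$$2\sigma_m\sigma_n(1-\rho_{mn})=\sum_i(a_{ni}-a_{mi})^2-(\sigma_n-\sigma_m)^2.$$

Theorem 3 gives part (a) and (2.6).

STEP (iv). *Removal of $B_n$.* We have $\nu_{n+1}\le2\nu_n$ and $\beta(\tau_n)\sim2\log\log\nu_n$. So (2.7) is equivalent to $(1-B_n)\beta(\tau_n)\to0$.

If this holds, Theorem 2(c), applied to $\pm e_i$, gives $U_n/B_n-U_n=o(\lambda_n^{-1/2})$ almost surely. As in Step (iii) of Section 5, the indices with $\tau_n\le\tau_N^{1/2}$ do not affect the limit. For the other $n\le N$ the difference is uniformly $o\{1/\alpha(\tau_N)\}$. Hence $B_n$ may be omitted from (2.6).

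Conversely, suppose that $(1-B_N)\beta(\tau_N)\ge c>0$ along a subsequence. Put $M_N=\max_{n\le N}U_n/B_n$, which is positive with probability tending to 1. On that event $\max_{n\le N}U_n\le B_NM_N$, and so along the subsequence

$$\alpha(\tau_N)\max_{n\le N}U_n-\beta(\tau_N)\le B_N\{\alpha(\tau_N)M_N-\beta(\tau_N)\}-c.$$

By (2.6), the distribution function of the left side at $z$ has lower limit at least $\exp\{-\exp(-z-c)\}$ along the subsequence. It cannot converge to $\exp\{-\exp(-z)\}$. □
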